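# The Exact Price of Staleness and Compression: Optimal Linear Rates for Communication-Constrained Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training over wide-area networks combines delayed aggregation, with staleness $\tau$, and compression, with ratio $\delta$. Lu et al. bound the cost of this combination by a factor exponential in $\tau$. We determine how far any algorithm can improve the noiseless part of their strongly convex bound. Let $\kappa$ be the condition number and $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In the worst case over contractive compressors, the optimal linear rate of the squared error is the root $\rho\in(1-\delta,1)$ of
$$\rho^{\tau}(\rho-1+\delta)=\delta r^2 .$$
For every time-varying schedule and every horizon, we determine the minimax error within a factor of two. The lower bound allows randomization, exact local solves and arbitrary encodings. When $\tau+1/\delta\ge4$, one gradient per worker and iteration already attains $\rho$. In wall-clock time, no schedule improves the convergence exponent of synchronous uncompressed training with exact local solves if the bandwidth is constant. If it fluctuates, the largest possible gain is a factor of two.

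## 1. Introduction

When workers sit in different data centers, each exchange with the server costs a propagation delay and a transmission time. Delayed aggregation hides the first by letting workers continue with stale information. Compression shortens the second by sending a fraction of each vector.

Lu et al. [1] analyze error-feedback SGD with both mechanisms (DD-SGD-GC). For $L$-smooth, $\mu$-strongly convex losses and exact gradients, their Theorem 2 gives the iteration bound
$$\tilde O\!\left(\frac{\zeta\sqrt{L\phi/\delta}}{\mu\sqrt\epsilon}+\kappa\Big(\tau+Z\sqrt{\phi/\delta}\Big)\right),\qquad \phi=\frac{1-\delta}{\delta(1-\delta/2)^{\tau}}, \tag{1}$$
where $\kappa=L/\mu$ and $\zeta,Z$ measure data heterogeneity. Their DeCo rule minimizes $\phi$ over the pairs $(\tau,\delta)$ that keep the workers busy.

The optimal orders are known for each mechanism alone: $(\tau+1)\sqrt\kappa\ln(1/\epsilon)$ for delay [2], and $\delta^{-1}\sqrt\kappa\ln(1/\epsilon)$ up to logarithms for compression [3]. Bounds of this precision cannot rank pipelines whose running times differ by a constant factor. Those are the relevant comparisons, since the gain reported in [1] over the strongest static baseline is at most $1.36\times$. We therefore ask for the exact limit, first in iterations and then in seconds.

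Our contributions are the following:

- We determine the minimax error within a factor of two for every schedule of staleness and compression (Theorem 1). For fixed $(\tau,\delta)$, the optimal iteration count is asymptotically $\frac14\sqrt\kappa\,(\tau+1/\delta)\ln(1/\epsilon)$ for large $\kappa$.
- We attain the optimal rate with one gradient per iteration when $\tau+1/\delta\ge4$ (Theorem 2). Further local computation then cannot improve the rate.
- We show that independence between the workers' compressors changes nothing for two workers, but decouples $\tau$ from $\delta$ in the limit of many workers (Theorem 3).
- We find the largest wall-clock gain from adapting $(\tau,\delta)$, even with the bandwidth trace known in advance (Theorem 4).

Our upper bounds assume exact gradients. The lower bounds also apply to the stochastic setting of [1], whose noise term $\sigma^2/(n\mu\epsilon)$ is already optimal in order [3].

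## 2. Preliminaries

### 2.1 The Optimization Problem

There are $n$ workers, and the goal is the minimizer $x^*$ of $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The initial error is measured by
$$R^2=\|x_0-x^*\|^2+\frac1{\mu L}\cdot\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2 .$$
In the notation of [1], the second term is at most $\zeta^2/(\mu L)$. We impose no bound on $Z$. We state results for $\mathbb E\|x_T-x^*\|^2$; the function gap has the same linear rate.

### 2.2 Algorithms with Delayed Aggregation and Compression

A *schedule* is a sequence $(\tau_t,\delta_t)_{t\ge1}$ with integers $\tau_t\ge0$ and $\delta_t\in(0,1]$, such that
$$p(t)=\max\{0,\,t-1-\tau_t\}$$
is nondecreasing. It may depend on the network trace, but it is fixed before the run. Iteration $t$ has three steps.

1. Worker $i$ knows its own history and the first $p(t)$ broadcasts. It makes at most $J$ oracle calls. A call returns either $(f_i(x),\nabla f_i(x))$ or $\operatorname{prox}_{cf_i}(x)=\arg\min_y\{cf_i(y)+\frac12\|y-x\|^2\}$, for a chosen $x$ and $c>0$.
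2. The worker chooses any vector and sends its compression with ratio $\delta_t$.
3. The server forms $x_t$ from the messages of iterations $1,\dots,t$, and broadcasts anything it knows.

All nodes share random bits. The budget $J$ is arbitrary but independent of $d$. DD-SGD-GC is an algorithm of this kind, with our $x_t$ equal to its $x_{t+\tau}$.

### 2.3 Peaceman–Rachford Splitting

Throughout, we write
$$q=\frac1{\sqrt\kappa},\qquad r=\frac{1-q}{1+q},\qquad \gamma=\frac1{\sqrt{\mu L}} .$$
The reflection $\mathcal R_i=2\operatorname{prox}_{\gamma f_i}-\mathrm{Id}$ is $r$-Lipschitz [4]. It maps $w_i^*=x^*+\gamma\nabla f_i(x^*)$ to $z_i^*=x^*-\gamma\nabla f_i(x^*)$. The splitting method alternates these local reflections with a reflection about the workers' average [5].

## 3. Theoretical Analysis of the Optimal Rate

Proofs are given in the Appendix.

### 3.1 Assumptions and Algorithm

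**Assumption 1** (Losses). Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

**Assumption 2** (Compressors). The compressor $C_t^i$ of worker $i$ in iteration $t$ is a random map with known distribution. It satisfies $C_t^i(cv)=cC_t^i(v)$ for $c>0$, and
$$\mathbb E\|C_t^i(v)-v\|^2\le(1-\delta_t)\|v\|^2 . \tag{2}$$
Compressors are independent across iterations and independent of the algorithm's random bits. They may be correlated across workers.

Inequality (2) is the only property of Top-$k$ used in the proofs of [1]. Lemma 2 turns each $C_t^i$, by a shared random rotation and a rescaling, into a map $Q_t^i$ with
$$\mathbb E\,Q_t^i(v)=\delta_tv,\qquad \mathbb E\|Q_t^i(v)\|^2\le\delta_t\|v\|^2 . \tag{3}$$
Random-$k$ already satisfies (3). For Top-$k$ it suffices to keep $k$ random coordinates before compressing.

> **Algorithm 1: Delayed and compressed splitting**
>
> Initialize $z_0^i=y_0^i=x_0$. For $t=1,\dots,T$:
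>
> *Worker $i$.* Set $w=2x_{p(t)}-z^i_{p(t)}$ and compute $\hat z_t^i$ by one of two options.
>
> - **Option I (exact solve):** $\hat z_t^i=\mathcal R_i(w)$.
> - **Option II (one new gradient):**
> $$y_t^i=\frac{y_{t-1}^i-\frac1L\nabla f_i(y_{t-1}^i)+qw}{1+q},\qquad \hat z_t^i=rw-(1+r)\gamma\big(\nabla f_i(y_t^i)-\mu y_t^i\big).$$
>
> Send $\Delta_t^i=Q_t^i(\hat z_t^i-z_{t-1}^i)$ and set $z_t^i=z_{t-1}^i+\Delta_t^i$.
>
> *Server.* Broadcast $x_t=x_{t-1}+\frac1n\sum_i\Delta_t^i$.

The parameters $q,r,\gamma$ do not depend on the schedule or the network. Option II uses one additional gradient at initialization.

### 3.2 Theoretical Tool: The Hop Count

Suppose that message $t$ arrived intact with probability $\delta_t$ and were lost otherwise. Let $\theta_t$ be the independent indicators of arrival. The *hop count* is
$$N_0=0,\qquad N_t=\begin{cases}N_{p(t)}+1,&\theta_t=1,\\ N_{t-1},&\theta_t=0.\end{cases}$$
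It counts completed round trips, each of which uses the result of the previous one. The sequence $u_t=\mathbb E\,r^{2N_t}$ satisfies
$$u_0=1,\qquad u_t=(1-\delta_t)u_{t-1}+\delta_t\,r^2u_{p(t)} . \tag{4}$$
We show that no algorithm learns more than one hidden direction per hop. Conversely, the error of Algorithm 1 obeys (4) as an inequality, whatever the compressor.

### 3.3 The Optimal Convergence Rate

**Theorem 1** (Minimax error for every schedule). *Fix a schedule and a horizon $T$.*

*(a) Under Assumptions 1 and 2, Algorithm 1 with Option I satisfies*
$$\mathbb E\|x_T-x^*\|^2\le u_TR^2 .$$

*(b) Let $n$ be even and $\varepsilon>0$. For every $J$, there are a dimension and compressors satisfying Assumption 2 such that every randomized algorithm has an instance satisfying Assumption 1, with $R>0$ and*
$$\mathbb E\|x_T-x^*\|^2\ge\left(\tfrac12-\varepsilon\right)u_TR^2 .$$

**Theorem 2** (Fixed staleness and compression). *Let $(\tau_t,\delta_t)=(\tau,\delta)$ and $H=\tau+1/\delta$. Let $\rho$ be the unique root in $(1-\delta,1)$ of*
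$$\rho^\tau(\rho-1+\delta)=\delta r^2 . \tag{5}$$

*(a) We have $\rho^{T+\tau}\le u_T\le\rho^T$, so $\rho$ is the optimal linear rate for even $n$. Moreover,*
$$\frac{1-r^2}{H}\le\ln\frac1\rho\le\frac{\ln r^{-2}}{H}. \tag{6}$$

*(b) If $H\ge4$, then under Assumptions 1 and 2, Option II satisfies*
$$\mathbb E\|x_T-x^*\|^2\le(1+\delta\tau+2\delta\kappa)\,\rho^TR^2 .$$

**Remark 1** (The exponential factor). Solving (5) for $\delta$ gives the smallest compression ratio that sustains a rate $\rho$:
$$\delta=\frac{1-\rho}{1-r^2\rho^{-\tau}} .$$
Staleness enters exponentially, but the base is $1/\rho$, and $\rho^{-\tau}$ never exceeds $r^{-2}$. Both sides of (6) equal $(1+O(q))\cdot4q/H$, uniformly in $\tau$ and $\delta$. On ill-conditioned problems, one unit of staleness therefore costs as much as one unit of $1/\delta$, and the two costs add.

**Table 1.** Iterations to accuracy $\epsilon\to0$ with exact gradients.

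| Setting | Iterations | Tightness |
|---|---|---|
| DD-SGD-GC [1] | Eq. (1) | upper bound |
| Delay only [2] | $(\tau+1)\sqrt\kappa\ln(1/\epsilon)$ | up to constants |
| Compression only [3] | $\delta^{-1}\sqrt\kappa\ln(1/\epsilon)$ | up to logarithms |
| Both (this work) | $\ln(1/\epsilon)/\ln(1/\rho)$ | up to $1+o(1)$ |

**Remark 2** (Special cases). For $\delta=1$, we get $\rho=r^{2/(\tau+1)}$. For $\tau=0$, we get $1-\rho=\delta(1-r^2)$. Part (b) needs some condition on $H$. Deterministic methods that use one gradient of $f$ per iteration have optimal rate $(1-q)^2$ [6, 7], which is larger than $r^2$.

Theorem 1(b) is a worst case over compressors, and its proof uses one erasure shared by all workers. It is not a lower bound for Top-$k$ itself. The next result shows what independence adds.

**Theorem 3** (Independent compressors). *Fix $(\tau,\delta)$, and suppose that the compressors are also independent across workers. Let $\rho_n$ be the infimum of those $\bar\rho$ for which some algorithm guarantees $\mathbb E\|x_T-x^*\|^2\le K\bar\rho^{\,T}R^2$ for all instances and compressors, with $K$ independent of $T$ and $d$. Then $\rho_2=\rho$, and along even $n$,*
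$$\lim_{n\to\infty}\rho_n=\max\{r^{2/(\tau+1)},\,1-\delta\}.$$

## 4. Time to Accuracy

### 4.1 Timing Model

We use the pipeline of [1]. A local computation takes $T_{\rm comp}>0$ seconds, the latency is $b$, and a full vector has $V_g$ bits. The bandwidth $a(\cdot)\ge0$ is locally integrable, with infinite total integral.

Set $TS_0=TM_0=TC_0=0$. Computation $t$ ends at
$$TS_t=T_{\rm comp}+\max\{TS_{t-1},TC_{p(t)}\}.$$
Its transmission starts at $\max\{TM_{t-1},TS_t\}$ and ends at the first time $TM_t$ by which $\delta_tV_g$ bits have been sent. The result is available at $TC_t=TM_t+b$.

Let $T(s)=\max\{t:TC_t\le s\}$, and define the *progress* of a schedule by
$$P(s)=\frac{\ln u_{T(s)}}{\ln r^2}.$$
By Theorem 1, the minimax error at time $s$ lies between $\frac12r^{2P(s)}R^2$ and $r^{2P(s)}R^2$. For the synchronous schedule $(\tau,\delta)=(0,1)$, the progress $P_{\rm sync}(s)$ is the number of completed rounds.

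### 4.2 The Limit of Adaptive Scheduling

**Theorem 4** (Largest gain from scheduling).

*(a) If $a(\cdot)\le\bar a$, every schedule satisfies*
$$P(s)\le\frac{s}{T_{\rm comp}+b+V_g/\bar a}.$$
*In particular, $P(s)<P_{\rm sync}(s)+1$ under constant bandwidth.*

*(b) On every bandwidth trace, every schedule satisfies $P(s)\le2P_{\rm sync}(s)+1$. The factor $2$ cannot be reduced, for any $\kappa$, $b$, $T_{\rm comp}$ and $V_g$.*

**Remark 3** (The DeCo operating point). Let the bandwidth be a constant $\bar a\le V_g/T_{\rm comp}$, and let $b/T_{\rm comp}$ be an integer. DeCo selects $\tau=b/T_{\rm comp}+1$ and $\delta=\bar aT_{\rm comp}/V_g$. An iteration then takes $T_{\rm comp}$, and
$$H\,T_{\rm comp}=T_{\rm comp}+b+V_g/\bar a .$$
By (6), this schedule attains the slope in Theorem 4(a) as $\kappa\to\infty$. DeCo's choice is thus asymptotically optimal here, once it is paired with Algorithm 1.

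If $H\ge4$, the pipeline reaches this limit with single gradients. A synchronous method with one gradient of $f$ per round reaches only half of it, by Remark 2, because $\ln(1-q)/\ln r\to\frac12$. Going beyond the limit requires more than Assumptions 1 and 2, for example many independent compressors as in Theorem 3.

## 5. Related Work

**Limits under delay or compression.** Arjevani, Shamir and Srebro [2] give the optimal order under delay. DREAM [8] attains it, up to logarithms, with a single momentum recursion that never idles. He et al. [3] give nearly matching bounds under compression, with a lower bound for zero-respecting algorithms. Together these results suggest the order $(\tau+1/\delta)\sqrt\kappa$, but they do not determine the rate or treat general schedules. Exact rates for particular error-feedback methods without delay appear in [9]. The benefit of independent compressors is known at the level of orders [10].

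**Splitting methods.** Without delay and compression, Option I is FedSplit [5]. Splitting has been studied with packet losses [11] and with compressed differences [12]. The update of $z_t^i$ is the shift update of DIANA [13], and removing bias by rotation and rescaling is used in DRIVE [14]. The inequality behind Option II is the weighted off-by-one constraint of Lessard, Recht and Packard [15]. We use it to show that an inexact reflection loses nothing in rate.

**Hard instances.** We start from Nesterov's chain [16], split between two groups of workers as in [17]. Random directions hidden by dead zones come from [18]. Modeling compression as random communication failure is due to [19], and the all-or-nothing compressor also appears in [20].

## 6. Conclusion

One scalar recursion gives the minimax error under any schedule of staleness and compression, within a factor of two. It yields the exact rate (5) and the exact limit on the gain from adapting to bandwidth. We have not determined the rate for independent compressors at finite $n>2$, the one-gradient rate for all $H<4$, or the exact constants under gradient noise.

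## References

[1] R. Lu, C. Li, J. Jiang, X. Wei, Z. Wang. Taming latency and bandwidth: A theoretical framework and adaptive algorithm for communication-constrained training. arXiv:2507.17346.

[2] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[3] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

[4] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control*, 2017.

[5] R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

[6] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

[7] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.

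[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

[9] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[10] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.

[11] N. Bastianello, R. Carli, L. Schenato, M. Todescato. Asynchronous distributed optimization over lossy networks via relaxed ADMM. arXiv:1901.09252.

[12] Y. Takezawa, K. Niwa, M. Yamada. Communication compression for decentralized learning with operator splitting methods. arXiv:2205.03779.

[13] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[14] S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

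[15] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[19] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

[20] S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.

## Appendix: Detailed Proofs

### A.1 Technical Results

We use two published facts. Under Assumption 1, $\mathcal R_i$ is $r$-Lipschitz [4]. Every convex $1$-smooth function $h$ satisfies [16, Theorem 2.1.5]
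$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac12\|\nabla h(y')-\nabla h(y)\|^2 . \tag{7}$$

**Lemma 1.** *The hop count is nondecreasing, and $N_t-N_{t-1}=\theta_t\mathbf 1\{N_{p(t)}=N_{t-1}\}$.*

*Proof.* Suppose that $N$ is nondecreasing up to time $t-1$. Either $N_{t-1}=0$, or $N_{t-1}=N_{p(t')}+1$ for some $t'<t$. Since $p(t')\le p(t)\le t-1$, in both cases $N_{p(t)}\le N_{t-1}\le N_{p(t)}+1$. The formula follows, and so does monotonicity up to time $t$. ∎

**Lemma 2.** *Let $C$ satisfy Assumption 2 with ratio $\delta$, and let $U$ be an independent, uniformly random orthogonal matrix. There is $\alpha>0$ such that $Q(v)=\frac\delta\alpha U^\top C(Uv)$ satisfies (3). Every $Q$ satisfying (3) obeys*
$$\mathbb E\|z+Q(\hat z-z)-z^*\|^2\le(1-\delta)\|z-z^*\|^2+\delta\|\hat z-z^*\|^2 . \tag{8}$$

*Proof.* Rotation invariance and homogeneity give constants $\alpha,\beta$ with $\mathbb E\,U^\top C(Uv)=\alpha v$ and $\mathbb E\|C(Uv)\|^2=\beta\|v\|^2$. By (2), $0\le\beta\le2\alpha-\delta\le\alpha^2/\delta$. This gives $\alpha>0$ and (3).

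By (3), the left side of (8) is at most
$$\|z-z^*\|^2+2\delta\langle z-z^*,\hat z-z\rangle+\delta\|\hat z-z\|^2,$$
which equals the right side. ∎

**Lemma 3.** *If $x=\frac1n\sum_iz^i$, then*
$$\|x-x^*\|^2\le\frac1n\sum_i\|z^i-z_i^*\|^2=\frac1n\sum_i\|2x-z^i-w_i^*\|^2 .$$

*Proof.* The vectors $z^i-z_i^*$ have mean $x-x^*$, which gives the inequality. Also $2x-z^i-w_i^*=2(x-x^*)-(z^i-z_i^*)$. Expanding the squares gives the equality. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $\mathcal E_t=\frac1n\sum_i\mathbb E\|z_t^i-z_i^*\|^2$. Since $\sum_i\nabla f_i(x^*)=0$, we have $\mathcal E_0=R^2$. The algorithm maintains $x_t=\frac1n\sum_iz_t^i$. Apply (8) conditionally on the past, then the Lipschitz bound on $\mathcal R_i$, then Lemma 3:
$$\mathcal E_t\le(1-\delta_t)\mathcal E_{t-1}+\delta_tr^2\mathcal E_{p(t)} .$$
Comparison with (4) gives $\mathbb E\|x_T-x^*\|^2\le\mathcal E_T\le u_TR^2$.

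**Part (b).** Take $x_0=0$ and $C_t^i(v)=\theta_tv$. These compressors satisfy Assumption 2.

*Step 1: a quadratic chain.* Fix $\mu<\mu'<L'<L$ and an even $M>T$. Put $\lambda=\sqrt{\mu'L'}$, and let $r'$ be the value of $r$ for $(\mu',L')$. For orthonormal $v_1,\dots,v_M$, set $e_j=(v_j-v_{j+1})/\sqrt2$ for $1\le j<M$. Half of the workers receive each of
$$F_A(x)=\frac{\mu'}2\|x\|^2+\frac{L'-\mu'}2\sum_{j\text{ even}}\psi_{e_j}(x)+\frac{\lambda-\mu'}2\big(\psi_{v_1}(x)+\psi_{v_M}(x)\big)-2\lambda\langle v_1,x\rangle,$$
$$F_B(x)=\frac{\mu'}2\|x\|^2+\frac{L'-\mu'}2\sum_{j\text{ odd}}\psi_{e_j}(x).$$

First let $\psi_e(x)=\langle e,x\rangle^2$, and put $x^\circ=\sum_j(r')^{j-1}v_j$. We have
$$\tfrac12(L'-\mu')(1-r')=\lambda-\mu'=r'(\lambda+\mu').$$
Hence a coupled pair of coordinates with values $(c,r'c)$ has gradient $(\lambda c,-\lambda r'c)$. Including the two end terms of $F_A$, we obtain
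$$\nabla F_A(x^\circ)=-\nabla F_B(x^\circ)=\lambda\sum_j(-1)^j(r')^{j-1}v_j .$$
So $x^\circ$ minimizes the average, and both local gradients there have norm $\lambda\|x^\circ\|$.

*Step 2: dead zones.* The actual instance uses
$$\psi_e(x)=\big(|\langle e,x\rangle|-\eta\|x\|\big)_+^2,\qquad 0<\eta<1 .$$
This function is continuously differentiable. Where it is positive, put $\hat x=x/\|x\|$ and $g=\operatorname{sign}(\langle e,x\rangle)e-\eta\hat x$. Then
$$\nabla\psi_e=2\sqrt{\psi_e}\,g,\qquad \nabla^2\psi_e=2gg^\top-2\eta\frac{\sqrt{\psi_e}}{\|x\|}(I-\hat x\hat x^\top).$$
It follows that $\|\nabla\psi_e(x)-2\langle e,x\rangle e\|\le4\eta\|x\|$ everywhere. Off the cone $|\langle e,x\rangle|=\eta\|x\|$, we also have
$$-8\eta I\preceq\nabla^2\psi_e\preceq2ee^\top+8\eta I .$$
Almost every segment meets this cone at most twice, so the Hessian bounds can be integrated.

Within each of $F_A$ and $F_B$, the vectors indexing the $\psi$ terms are orthonormal. The Hessians therefore lie between $(\mu'-4ML\eta)I$ and $(L'+4ML\eta)I$. For small $\eta$, Assumption 1 holds, and it still holds after deleting any $\psi$ terms. The gradient estimate and strong convexity give
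$$\|x^*-x^\circ\|=O(\eta),\qquad R^2=\Big(1+\frac{\mu'L'}{\mu L}\Big)\|x^\circ\|^2+O(\eta), \tag{9}$$
with constants independent of $d$ and of the $v_j$.

*Step 3: a simulated run.* Draw $(v_j)$ as a uniformly random orthonormal frame. Condition on the erasures and the algorithm's random bits.

The *level* of a worker in iteration $t$ is the least $m\ge N_{p(t)}$ that is odd for group $A$, or even for group $B$. Levels are nondecreasing in $t$ and at most $N_{p(t)}+1$. In the simulation, a call at level $m$ is answered after deleting every $\psi$ term that involves some $v_j$ with $j>m$. By the choice of parity, the deleted terms involve only such $v_j$.

By induction on $t$, a worker at level $m$ holds only functions of $v_1,\dots,v_m$, and the server after iteration $t$ holds only functions of $v_1,\dots,v_{N_t}$. Indeed, an erased message conveys nothing, and a delivered one has level at most $N_{p(t)}+1=N_t$.

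Assign a *test point* to each call, with the level of that call. It is the query for a gradient call and the returned point for a proximal call. Add one more test point, of level $N_T$:
$$\bar x=x_T-\sum_{j\le N_T}(r')^{j-1}v_j .$$
Call the run *good* if every test point $x$, of level $m$, satisfies $|\langle v_j,x\rangle|\le\eta\|x\|/2$ for all $j>m$.

Given $v_1,\dots,v_m$, each later $v_j$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality and a union bound give
$$\Pr(\text{not good})\le\frac{4M(nJT+1)}{\eta^2(d-M)} .$$
In a good run, all deleted terms and their gradients vanish at the test points. The simulated values and gradients are then correct. So are the proximal points, since they satisfy the true optimality condition. The simulation thus coincides with the real run.

*Step 4: the error.* Let $y=\sum_{j>N_T}(r')^{j-1}v_j$, so that $x_T-x^\circ=\bar x-y$. In a good run, $|\langle\bar x,y\rangle|\le\frac12\sqrt M\eta\|\bar x\|\|y\|$. Therefore
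$$\|x_T-x^\circ\|^2\ge\Big(1-\frac{M\eta^2}4\Big)\|y\|^2,\qquad \|y\|^2=\frac{(r')^{2N_T}-(r')^{2M}}{1-(r')^{2M}}\,\|x^\circ\|^2 .$$
Take expectations and use (9). Let $d\to\infty$, then $\eta\to0$, then $M\to\infty$, and finally $(\mu',L')\to(\mu,L)$. The lower bound on $\mathbb E\|x_T-x^*\|^2/R^2$ tends to $\frac12\mathbb E\,r^{2N_T}=u_T/2$.

All frames give the same $R$. For suitable finite parameters, some fixed frame therefore gives the claimed bound. ∎

### A.3 Proof of Theorem 2

**Part (a).** The left side of (5) increases from $0$ to $\delta$ on $[1-\delta,1]$, so the root is unique. Extend $u_t=1$ to $t<0$. Both $u_t$ and $\rho^t$ satisfy the recursion (4) with $p(t)$ replaced by $t-1-\tau$. Its coefficients are nonnegative, and $\rho^{t+\tau}\le u_t\le\rho^t$ holds for $-\tau\le t\le0$. It therefore holds for all later $t$.

Write (5) as $r^2=\rho^\tau\big(1-(1-\rho)/\delta\big)$. Bernoulli's inequality gives
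$$1-H(1-\rho)\le\rho^\tau-\frac{1-\rho}\delta\le r^2\le\rho^{H}.$$
Together with $1-\rho\le\ln(1/\rho)$, this proves (6).

For part (b), we show that one gradient acts like an exact reflection, up to a stored quantity that decays.

**Lemma 4.** *Under Option II there are $S_t^i\ge0$, with $S_0^i\le2\kappa\|x_0-x^*\|^2$, such that the input $w$ of iteration $t$ satisfies*
$$\|\hat z_t^i-z_i^*\|^2+S_t^i\le r^2\|w-w_i^*\|^2+(1-q)S_{t-1}^i .$$

*Proof.* Fix $i$ and drop it from the iterates. The function $h=(f_i-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth. Option II can be written as
$$y_t=(1-q)\big(y_{t-1}-\nabla h(y_{t-1})\big)+\frac q{1+q}w,\qquad \hat z_t=\frac{1-q}q\Big(\frac q{1+q}w-2\nabla h(y_t)\Big).$$
Both equations hold with $y_t=y_{t-1}=x^*$, $w=w_i^*$ and $\hat z_t=z_i^*$. Define
$$g_t=\nabla h(y_t)-\nabla h(x^*),\qquad \nu_t=y_t-x^*-g_t,\qquad \tilde w=\frac q{1+q}(w-w_i^*).$$
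Subtracting the stationary equations gives
$$\nu_t-(1-q)\nu_{t-1}=\tilde w-g_t,\qquad \hat z_t-z_i^*=\frac{1-q}q(\tilde w-2g_t).$$

Let $\Psi_t=h(y_t)-h(x^*)-\langle\nabla h(x^*),y_t-x^*\rangle-\frac12\|g_t\|^2$. By (7) and smoothness, $0\le\Psi_t\le\frac12\|y_t-x^*\|^2$. Apply (7) at $y=y_t$, once with $y'=y_{t-1}$ and once with $y'=x^*$:
$$\langle g_t,\nu_t-\nu_{t-1}\rangle\ge\Psi_t-\Psi_{t-1},\qquad \langle g_t,\nu_t\rangle\ge\Psi_t .$$
Combining these with weights $1-q$ and $q$ gives $\langle g_t,\tilde w-g_t\rangle\ge\Psi_t-(1-q)\Psi_{t-1}$. Hence
$$\|\tilde w-2g_t\|^2\le\|\tilde w\|^2-4\Psi_t+4(1-q)\Psi_{t-1}.$$
Multiply by $(1-q)^2/q^2$ and set $S_t^i=4(1-q)^2\Psi_t/q^2$. ∎

**Part (b).** Let $S_t=\frac1n\sum_i\mathbb ES_t^i$, and put $\mathcal E_t=R^2$ for $t<0$. Lemmas 2, 3 and 4 give
$$\mathcal E_t+\delta S_t\le(1-\delta)\mathcal E_{t-1}+\delta r^2\mathcal E_{t-1-\tau}+(1-q)\delta S_{t-1}.$$
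Define
$$W_t=\mathcal E_t+\delta r^2\sum_{j=1}^{\tau}\rho^{\,j-1-\tau}\mathcal E_{t-j}+\delta S_t .$$
Substituting the previous inequality and shifting the index of summation,
$$W_t\le(1-\delta+\delta r^2\rho^{-\tau})\mathcal E_{t-1}+\rho\,\delta r^2\sum_{j=1}^{\tau}\rho^{\,j-1-\tau}\mathcal E_{t-1-j}+(1-q)\delta S_{t-1}.$$
The first coefficient equals $\rho$ by (5). Since $H\ge4$, we have $\rho\ge r^{2/H}\ge\sqrt r\ge1-q$. Thus $W_t\le\rho W_{t-1}$.

Finally, $r^2\rho^{-\tau}\le1$ gives $W_0\le(1+\delta\tau+2\delta\kappa)R^2$, and $\mathbb E\|x_T-x^*\|^2\le W_T$. ∎

### A.4 Proof of Theorem 3

*Two workers.* Theorems 1(a) and 2(a) give $\rho_2\le\rho$. For the converse, erase the two workers' messages independently. In iteration $t$, exactly one worker has level $N_{p(t)}+1$. Let $\theta_t$ indicate that its message arrives. Given the past, $\theta_t$ is Bernoulli with mean $\delta$. The other worker has level $N_{p(t)}\le N_t$, so the proof of Theorem 1(b) is unchanged.

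*Lower bound for even $n$.* The identity is an admissible compressor. Theorem 1(b) with ratio $1$ therefore gives $\rho_n\ge r^{2/(\tau+1)}$.

Next, use independent erasures. In one dimension, take $f_1=\frac\mu2(x\mp1)^2$ and $f_i=\frac\mu2x^2$ for $i>1$, so that $x^*=\pm1/n$. With probability $(1-\delta)^T$, no message from worker 1 arrives. For one of the signs the expected squared error is then at least $(1-\delta)^T/n^2$. Hence $\rho_n\ge1-\delta$.

*Upper bound for large $n$.* Use independent rotations, and modify Option I in two places. The server broadcasts
$$x_t=\frac1n\sum_i\big(z_{t-1}^i+\Delta_t^i/\delta\big).$$
Worker $i$ uses the input $w^i_{p(t)}$, where $w_t^i=2x_t-\hat z_t^i$ and $\hat z_0^i=x_0$.

Let $A_t$ and $B_t$ be the averages over $i$ of $\mathbb E\|w_t^i-w_i^*\|^2$ and $\mathbb E\|\hat z_t^i-z_i^*\|^2$. Write $x_t=\frac1n\sum_i\hat z_t^i+\xi_t$. By (3) and independence, $\xi_t$ is conditionally centered and $\mathbb E\|\xi_t\|^2\le\frac2{n\delta}(B_t+\mathcal E_{t-1})$. Lemmas 2 and 3 then give $\mathbb E\|x_t-x^*\|^2\le A_t$ and
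$$A_t\le B_t+\frac8{n\delta}(B_t+\mathcal E_{t-1}),\qquad B_t\le r^2A_{p(t)},\qquad \mathcal E_t\le(1-\delta)\mathcal E_{t-1}+\delta B_t .$$

Fix $\bar\rho$ with $\max\{r^{2/(\tau+1)},1-\delta\}<\bar\rho<1$, and put $K=\delta/(\bar\rho-1+\delta)\ge1$. For all large $n$,
$$r^2\bar\rho^{\,-\tau-1}+\frac8{n\delta}\Big(1+\frac K{\bar\rho}\Big)\le1 .$$
Starting from $A_0=\mathcal E_0=R^2$, induction gives $A_t\le\bar\rho^{\,t}R^2$ and $\mathcal E_t\le K\bar\rho^{\,t}R^2$. Thus $\rho_n\le\bar\rho$. ∎

### A.5 Proof of Theorem 4

Put $D=b+T_{\rm comp}$ and $N=N_{T(s)}$, and consider only messages $t\le T(s)$. Jensen's inequality gives $P(s)\le\mathbb EN$.

Call message $t$ *live* if $N_{p(t)}=N_{t-1}$, and a *hop* if in addition $\theta_t=1$. Liveness is independent of $\theta_t$, so Lemma 1 gives
$$\mathbb EN=\mathbb E\sum_{t\text{ live}}\delta_t . \tag{10}$$
If $t$ is a hop and $t'>t$ is live, then $N_{p(t')}\ge N_t>N_{t-1}$, which forces $p(t')\ge t$. The transmission of $t'$ therefore starts no earlier than $TM_t+D$.

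**Part (a).** Consider the transmission intervals of live messages, together with the intervals $(TM_t,TM_t+D)$ after hops. They have disjoint interiors and lie in $[T_{\rm comp},s+T_{\rm comp}]$. Message $t$ needs at least $\delta_tV_g/\bar a$ seconds. Hence
$$\frac{V_g}{\bar a}\sum_{t\text{ live}}\delta_t+ND\le s .$$
Taking expectations and using (10) proves the bound. Under constant bandwidth, $P_{\rm sync}(s)$ is the integer part of this bound.

**Part (b).** Let the $k$-th synchronous transmission occupy $[\alpha_k,\beta_k]$. Then $\alpha_1=T_{\rm comp}$ and $\alpha_{k+1}=\beta_k+D$. Put $m=P_{\rm sync}(s)$.

Every transmission of the competing schedule lies in $[\alpha_1,s-b]\subseteq[\alpha_1,\beta_{m+1}]$. It is either contained in one of the $m+1$ intervals $[\alpha_k,\beta_k]$, or it meets one of the $m$ open gaps between them.

Each interval carries $V_g$ bits. The messages contained in it have $\sum\delta_t\le1$, so they contribute at most one hop in expectation. Each gap has length $D$, so it meets the transmission of at most one hop. Therefore $\mathbb EN\le2m+1$.

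For sharpness, fix $0<\eta<\frac12$. Let the bandwidth be $(1-\eta)V_g/D$ on each burst $[(2k-1)D,2kD]$, $k\ge1$, and zero elsewhere.

A synchronous message uses one burst and part of the next. The rest of that second burst passes during the following $D$ seconds of latency and computation. The synchronous schedule thus completes one round per two bursts.

The schedule $(\tau,\delta)=(0,1-\eta)$ completes one iteration per burst, and has $u_t=(\eta+(1-\eta)r^2)^t$. Consequently,
$$\lim_{s\to\infty}\frac{P(s)}{P_{\rm sync}(s)}=\frac{2\ln\big(\eta+(1-\eta)r^2\big)}{\ln r^2},$$
which tends to $2$ as $\eta\to0$. ∎
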